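\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{Qu}{Question}
\def\E{{\mathbb E}}
\def\one{{\bf 1}}

\begin{document}

\title{On the two moments approximation of ruin probabilities\\
in the Brownian perturbed model: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avram, Horv\'ath and Pistorius approximated the probabilities of
{\bf creeping ruin} and {\bf ruin by jump}, in the Brownian perturbed
Cram\'er-Lundberg model with positive profit rate and finite third claim
moment, by two exponentials fitting two moments of the aggregate loss.
We give a shorter proof of their theorem. Both approximations are expressed
through a single function, and turn out to be the state probabilities of a
{\bf two-state Markov chain}. No Laplace inversion is performed, no moment of
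the aggregate loss is computed, and the only result used from ruin theory is
the Pollaczek-Khinchine formula.

As a complement, we show that the same model has admissible approximations
(of unspecified order) which fit any finite number of terms of the Laplace
transform at both $0$ and $\infty$, provided the claims have enough moments
and their tail has a long enough Taylor expansion at the origin.
\end{abstract}

\maketitle

{\bf keywords:} ruin probability; creeping; Pollaczek-Khinchine formula;
method of moments; admissible approximation; phase-type distribution

\section{Introduction}

{\bf Motivation:} When only a few moments of the claims are known, one would
like to replace the ruin probability by a short sum of exponentials built from
them. De Vylder's formula \cite{DV} is the best known example. The fitted
function should also be {\bf admissible}: probabilities must come out
nonnegative, and survival functions non-increasing.

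In the presence of a Brownian perturbation there are two functions to
approximate, since ruin may occur either by creeping or by a jump \cite{DG}.
The new approximation announced in the abstract of Avram, Horv\'ath and
Pistorius \cite{AHP}, and established in their Theorem 1, handles both at once.
It fits two moments of the maximal aggregate loss, and it is always admissible.
That theorem is the subject of this note.

\vskip.1truecm{\bf The Pad\'e approach.} The proof in \cite{AHP} starts from
the moments of the aggregate loss, obtained by inverting a power series. It
postulates rational transforms of order $(1,2)$, eliminates one coefficient,
expands the result to second order, and inverts the transforms. Admissibility
is then checked for each function in turn, by locating a parameter between the
roots of a quadratic. This line of work continues in \cite{AP,ABH}. We have not
had access to the texts of these two articles, and our comparisons are with the
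proof in \cite{AHP}.

\vskip.1truecm{\bf The process approach.} De Vylder's idea was to pass to a
process with exponential claims and the same first cumulants. For the perturbed
model, a version with four cumulants, which changes the volatility and gives a
different formula, appears in \cite{KE}. Keeping the volatility and fitting
three cumulants leads instead to the formula of \cite{AHP}, see
Remark~\ref{r:DV}. A proof along these lines rests on the exact solution of the
exponential model. This is available from Dufresne and Gerber \cite{DG}, or
from the first passage Markov chain of Asmussen \cite{As}, which Ivanovs
\cite[Thm 1]{Iv} writes down explicitly for phase-type claims.

\begin{Qu}
Can the parameters and the admissibility be read directly from the approximating
functions, without a Pad\'e computation and without solving a ruin problem?
\end{Qu}

{\bf Contents and contributions.} Section~\ref{s:back} fixes the notation.
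Section~\ref{s:main} answers the question by proving Theorem~\ref{t:main}, which
is \cite[Thm 1]{AHP} with each implication spelled out. The observation behind
the proof is that the two approximations equal $h'+a_dh$ and $a_jh$, for one
function $h$. The quadratic is then the differential equation of $h$. The
parameters come from a ratio in which $h$ cancels. Admissibility holds because
the pair solves the forward equations of a Markov chain. The chain is a special
case of that in \cite{As,Iv}, and the use of phase-type representations to
certify admissibility is standard (it is discussed in \cite[Sec.~1]{AHP}). Our
contribution is the direct route, which uses no result of these papers.

Section~\ref{s:more}, which is not needed for Theorem~\ref{t:main}, applies the
same ratio to higher order fitting. Section~\ref{s:num} contains an example.

\section{The perturbed risk process\label{s:back}}

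The reserves, starting from a capital $x\ge0$, are
$$X(t)=x+ct-\sum_{i=1}^{N(t)}Z_i+\sigma W(t),\qquad \sigma>0 .$$
Here $N$ is a Poisson process of rate $\lambda>0$, $W$ is a standard Brownian
motion, and the claims $Z_i>0$ are i.i.d., with tail $\bar F$ and moments $m_i$.
The three are independent. We assume throughout that $p:=c-\lambda m_1>0$, and
we put
$$b=2p/\sigma^2 .$$

The {\bf maximal aggregate loss} is $L=x-\inf_tX(t)$, and the ruin probability
is $\Psi(x)=P[L>x]$. A star denotes a Laplace transform, and
$\psi^*(s)=\E e^{-sL}$.

\vskip.1truecm{\bf The Pollaczek-Khinchine formula} \cite[Ch.~8]{Ky} states that
$\psi^*(s)=ps/\kappa(s)$ for $s>0$, where
$\kappa(s)=ps+\sigma^2s^2/2+\lambda\E(e^{-sZ_1}-1+sZ_1)$ is the Laplace exponent
of $X$. We will use it upside down:
\begin{equation}\label{PK}
\boxed{\frac{b}{\psi^*(s)}=b+s+\frac{2\lambda}{\sigma^2s}\,
\E(e^{-sZ_1}-1+sZ_1).}
\end{equation}
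Recall also that a nonnegative random variable has finite moments
$l_1,\dots,l_n$ iff its transform equals $1+\sum_{i=1}^n l_i(-s)^i/i!+o(s^n)$ as
$s\downarrow0$. (Apply monotone convergence to the successive Taylor
remainders.)

\vskip.1truecm{\bf The creeping relation.} Write $\Psi=\Psi_d+\Psi_j$, according
to whether ruin occurs by creeping or by a jump. Then $\Psi_d(0)=1$,
$\Psi_j(0)=0$ and $-\Psi'=b\Psi_d$, see \cite{DG} and \cite[Ch.~8]{Ky}. As in
\cite{AHP}, where it appears in transformed form, this relation is imposed on the
approximation. The fact that it holds for the true functions serves only as
motivation.

\section{The two moments approximation\label{s:main}}

For real $a_d,a_j$ and $0<s_1<s_2$, consider the approximations of
$\Psi_d,\Psi_j$ given by
\begin{align*}
\Phi_d(x)&=\frac{a_d-s_1}{s_2-s_1}e^{-s_1x}+\frac{s_2-a_d}{s_2-s_1}e^{-s_2x},\\
\Phi_j(x)&=\frac{a_j}{s_2-s_1}\left(e^{-s_1x}-e^{-s_2x}\right).
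\end{align*}
They satisfy $\Phi_d(0)=1$ and $\Phi_j(0)=0$. Let $\Phi=\Phi_d+\Phi_j$, and let
$\varphi=-\Phi'$ be the resulting approximation of the density of $L$.

\begin{thm}\label{t:main}
Assume $\sigma>0$, $p>0$ and $m_3<\infty$.

a) The creeping relation
\begin{equation}\label{creep}
-\Phi'=b\,\Phi_d
\end{equation}
holds iff $-s_1,-s_2$ are the roots of $D(s)=s^2+(a_d+a_j+b)s+a_db$.

b) Under \eqref{creep}, $\varphi$ has the same first two moments as $L$ iff
\begin{equation}\label{par}
\boxed{a_d=\frac{3m_2}{m_3},\qquad a_j=\frac{3\lambda m_2^2}{\sigma^2m_3}.}
\end{equation}

c) For all $a_d,a_j>0$, in particular for \eqref{par}, $D$ has two distinct
negative roots, and the corresponding approximation is admissible:
$\Phi_d,\Phi_j\ge0$, and $\Phi$ is a survival function.
\end{thm}

{\bf Proof:} Put $h(x)=(e^{-s_1x}-e^{-s_2x})/(s_2-s_1)$. Then $h(0)=0$, and
\begin{equation}\label{h}
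\boxed{\Phi_d=h'+a_dh,\qquad \Phi_j=a_jh .}
\end{equation}

a) By \eqref{h}, relation \eqref{creep} reads $h''+(a_d+a_j+b)h'+a_db\,h=0$. This
holds iff both exponents of $h$ are roots of $D$.

b) Note that $a_d=s_1s_2/b>0$, by a). The transform of \eqref{creep} is
$1=(b+s)\Phi_d^*+s\Phi_j^*$. Divide it by $\Phi_d^*=\varphi^*/b$. Since
$\Phi_j^*/\Phi_d^*=a_j/(s+a_d)$ by \eqref{h}, we obtain the first line below. The
second line is \eqref{PK}.
\begin{align*}
\frac{b}{\varphi^*(s)}&=b+s+\frac{a_js}{s+a_d}
 =b+s+\frac{a_j}{a_d}\,s-\frac{a_j}{a_d^2}\,s^2+o(s^2),\\
\frac{b}{\psi^*(s)}&=b+s+\frac{\lambda m_2}{\sigma^2}\,s
 -\frac{\lambda m_3}{3\sigma^2}\,s^2+o(s^2),\qquad s\downarrow0 .
\end{align*}
Both transforms tend to $1$ at $0$, so they agree up to $o(s^2)$ iff their
reciprocals do. Hence the two moments are fitted iff
$a_j/a_d=\lambda m_2/\sigma^2$ and $a_j/a_d^2=\lambda m_3/(3\sigma^2)$, which is
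\eqref{par}.

c) The coefficients of $D$ are positive and its discriminant exceeds
$(a_d-b)^2$, so its roots are distinct and negative. By \eqref{h},
$\Phi_j'=a_j\Phi_d-a_d\Phi_j$. Together with \eqref{creep}, this gives
\begin{equation}\label{G}
(\Phi_d,\Phi_j)'=(\Phi_d,\Phi_j)
\begin{pmatrix}-a_j-b&a_j\\ a_d&-a_d\end{pmatrix},
\qquad (\Phi_d,\Phi_j)(0)=(1,0).
\end{equation}
These are the forward equations of a Markov chain on $\{d,j\}$ which starts at
$d$, moves $d\to j$ at rate $a_j$ and $j\to d$ at rate $a_d$, and is killed at
rate $b$ while at $d$. Thus $\Phi_d(x)$ and $\Phi_j(x)$ are the probabilities of
its two states at time $x$, and $\Phi$ is the survival function of its lifetime.
\hfill$\square$

\begin{rem}\label{r:kernel}
{\bf What is being fitted.} The division in b), applied to the true functions,
shows that $\Psi_j$ is the convolution of $\Psi_d$ with
$\frac{2\lambda}{\sigma^2}\E(Z_1-x)^+$. The approximation replaces this kernel by
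the exponential $a_je^{-a_dx}$ having the same mass and the same first moment.
For exponential claims the kernel is already exponential, so the approximation
is exact, as observed in \cite{AHP}.
\end{rem}

\begin{rem}\label{r:DV}
{\bf Relation to earlier arguments.} The matrix in \eqref{G} is the one in
\cite[Thm 1]{Iv} for a process with the same $p$ and $\sigma$, whose claims are
exponential of rate $a_d$ and arrive at rate $\sigma^2a_ja_d/2$. Under
\eqref{par}, that process has the same first three cumulants as $X$. The sign
check of \cite{AHP}, namely $D(-a_d)=-a_da_j<0$, shows in addition that
$s_1<a_d<s_2$. Neither fact is needed above.
\end{rem}

\begin{rem}
{\bf L\'evy processes.} The proof applies unchanged to a spectrally negative
L\'evy process with $\sigma>0$ and mean $p>0$, whose jump sizes have a L\'evy
measure $\nu$ with $0<\int z^3\nu(dz)<\infty$. One replaces $\lambda m_i$ by
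$\int z^i\nu(dz)$ for $i=2,3$, and the expectation in \eqref{PK} by the
corresponding integral.
\end{rem}

\section{Fitting more moments, and the transform at infinity\label{s:more}}

Johnson and Taaffe \cite{JT} fit any number of moments by mixtures of Erlang
densities, and \cite{AHP} asks for approximations of this kind which also fit the
transform at infinity. Enlarging the state $j$ to a block of states gives an
existence result for the perturbed model. It provides no bound on the number of
states, and says nothing about the admissibility of two-point Pad\'e approximants.

We first prove a variant of the Johnson-Taaffe result, in which the Erlang orders
may differ. The separation argument is the usual one in the theory of moment
spaces \cite{KS}.

\begin{Lem}\label{l:erl}
Let $f$ be a probability density on $(0,\infty)$ with $n$ finite moments, such
that $f(x)=\sum_{i=0}^kf_ix^i+o(x^k)$ as $x\downarrow0$, with $f_0>0$. Then some
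finite mixture $g$ of Erlang densities has the same first $n$ moments and the
same Taylor coefficients $f_0,\dots,f_k$.
\end{Lem}

{\bf Proof:} Associate to a function $g$ the vector of its Taylor coefficients
$g_0,\dots,g_k$ and its moments of orders $0,\dots,n$. We must show that the vector
of $f$ lies in the convex cone generated by those of $x^ie^{-rx}$, for
$i=0,1,\dots$ and $r>0$. If it does not, there is a nonzero linear form
$$\ell(g)=\sum_{i=0}^kc_ig_i+\int_0^\infty P(x)g(x)\,dx,$$
with $P$ a polynomial of degree at most $n$, which is nonnegative on these
functions and satisfies $\ell(f)\le0$.

Apply $\ell$ to Erlang densities of mean $y>0$ and order tending to infinity.
Their coefficients $g_0,\dots,g_k$ eventually vanish and their moments tend to the
powers of $y$, so $P(y)\ge0$.

Suppose that some $c_i$ is nonzero, and let $c_K$ be the last one. As
$r\to\infty$, we have $\ell(e^{-rx})\sim c_K(-r)^K/K!$. If $K\ge1$, we also have
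$\ell(xe^{-rx})\sim c_K(-r)^{K-1}/(K-1)!$, which has the opposite sign. Hence $K=0$
and $c_0>0$.

In all cases, therefore, $\ell(f)=c_0f_0+\int Pf$, where $c_0\ge0$ and $P\ge0$ on
$(0,\infty)$ are not both zero. A nonzero polynomial has finitely many zeros, so
$\ell(f)>0$, a contradiction. \hfill$\square$

\begin{thm}\label{t:more}
Let $n\ge1$ and $k\ge0$. Assume that $\sigma>0$, $p>0$, $m_{n+1}<\infty$, and that
$\bar F(x)$ equals a polynomial plus $o(x^k)$ as $x\downarrow0$ (automatic for
$k=0$). Then there is a killed Markov chain on finitely many states, started at a
state $d$, with the following properties. The probability $\Phi_d(x)$ of being at
$d$ and the probability $\Phi(x)$ of being alive satisfy \eqref{creep}. The
lifetime density $\varphi$ has the same first $n$ moments as $L$, and
$$\varphi^*(s)-\psi^*(s)=o(s^{-k-3}),\qquad s\to\infty .$$
\end{thm}

{\bf Proof:} In terms of $a=2\lambda m_1/\sigma^2$ and the equilibrium density
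$f_e=\bar F/m_1$, formula \eqref{PK} reads $b/\psi^*=b+s+a(1-f_e^*)$. Let $g$ be
given by Lemma~\ref{l:erl} for $f=f_e$. Take a phase-type representation of $g$,
with initial probability vector $\beta$ and subgenerator $A$, and consider the
chain with subgenerator
$$\begin{pmatrix}-a-b&a\beta\\ -A\one&A\end{pmatrix},$$
whose first state is $d$. Killing occurs only at $d$, at rate $b$, so
\eqref{creep} holds. The row vector $v$ of probabilities of the other states
solves $v'=a\Phi_d\,\beta+vA$, $v(0)=0$. Hence $\Phi_j=v\one$ satisfies
$$s\,\Phi_j^*/\Phi_d^*=as\,\beta(sI-A)^{-1}\one=a(1-g^*).$$
The division of Theorem~\ref{t:main}~b) now gives $b/\varphi^*=b+s+a(1-g^*)$, and so
$$\varphi^*-\psi^*=\frac ab\,\varphi^*\psi^*\,(g^*-f_e^*).$$
As $s\downarrow0$ the right side is $o(s^n)$, so the first $n$ moments agree. As
$s\to\infty$ we have $\varphi^*,\psi^*\le b/s$. Moreover $g^*-f_e^*=o(s^{-k-1})$,
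because $g-f_e$ is integrable and is $o(x^k)$ at $0$. \hfill$\square$

\section{A numerical example\label{s:num}}

Take claims uniform on $[0,1]$, with $\lambda=3$, $\sigma=2$ and $c=15/2$, so that
$p=6$ and $b=3$. Theorem~\ref{t:main} gives $a_d=4$, $a_j=1$ and
$D(s)=(s+2)(s+6)$. Hence
$$\Phi_d(x)=\frac{e^{-2x}+e^{-6x}}2,\qquad
\Phi_j(x)=\frac{e^{-2x}-e^{-6x}}4 .$$
The density $\varphi=3\Phi_d$ has moments $5/12$ and $7/18$. These agree with the
values obtained by expanding \eqref{PK}:
$$\E L=\frac{\sigma^2+\lambda m_2}{2p}=\frac5{12},\qquad
\E L^2=2(\E L)^2+\frac{\lambda m_3}{3p}=\frac7{18}.$$

\end{document}
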